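# A Short Convergence Proof for Iterative Correction of Sensor Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kolar, Šikonja and Treven that iterative correction of two degrading sensors recovers the ground-truth signal from noiseless measurements. The proof compares the sensors at equal exposure rather than at equal time. Two readings taken at equal exposure have the same relative error, and the algorithm divides both by the same number, so that number never has to be computed. One argument covers both correction methods and arbitrary admissible exposure functions. It also shows that the exposure of the main sensor need not be invertible.

## 1 Introduction

A radiometer that measures total solar irradiance loses sensitivity as it is exposed to the Sun. Space experiments therefore carry a frequently used *main* sensor and an identical, rarely used *back-up* sensor. Both degrade, and the task is to recover the true signal without knowing the law of degradation.

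Kolar et al. (2020) proposed two iterations for this task, CorrectOne and CorrectBoth. Their main result (Theorem 1) states that, without noise, CorrectOne converges to the ground truth. Their Theorem 2 states the same for CorrectBoth.

The purpose of this note is to obtain both theorems from a single identity, which can be read directly from the update rule.

### 1.1 Related Work

Tracking degradation with a less exposed channel is standard practice, surveyed by BenMoussa et al. (2013). It rests on the hypothesis that identical sensors degrade equally under equal exposure, which Ball et al. (2016) tested in orbit. We use the fact that this equality survives every correction step.

The closest work, and the only earlier proof of the theorem that we know, is that of Kolar et al. (2020). For CorrectOne they proceed in four steps:

1. They change variables so that the main exposure is the identity. This tacitly uses the monotonicity and continuity of its inverse.
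2. They unroll the $n$-th ratio into a product, which telescopes.
3. They substitute the result into the update to obtain the corrected signals.
4. They pass to the limit by a fixed-point argument.

CorrectBoth is treated separately, by an induction on the closed form (their Proposition 4) and the same change of variables.

Our proof omits step 1, replaces steps 2 and 3 by identity (2) below, and needs no second argument for CorrectBoth. The original proof is already elementary, and we retain parts of it. The closed form (3) is theirs, as is the relation $a_{n+1}=b_n$, which they record for CorrectBoth in their Remark 2. Our passage to the limit is a variant of their step 4. That argument is classical in the theory of iterative functional equations, as are the products in step 2 (Kuczma et al., 1990).

Section 2 recalls the model and the two methods, and Section 3 contains the whole proof. The appendix comments on two points in the original statements.

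### 1.2 Notation

Time $t$ ranges over $[0,\infty)$. We write $s$ for the ground truth, $d$ for the degradation function, and $e_a,e_b$ for the exposures of the main and back-up sensors. Their signals after $n$ corrections are $a_n$ and $b_n$. We set

$$t'=e_a^{-1}(e_b(t)),\qquad\text{so that}\qquad e_a(t')=e_b(t).$$

Thus $t'$ is the time at which the main sensor had the exposure that the back-up has at time $t$.

## 2 Degradation Modeling and Correction

Without noise, the two sensors record

$$a_0(t)=s(t)\,d(e_a(t)),\qquad b_0(t)=s(t)\,d(e_b(t)). \tag{1}$$

For $n=0,1,\ldots$, the methods of Kolar et al. (2020) perform the updates

$$r_n(t)=\frac{a_0(t)}{b_n(t)},\qquad a_{n+1}(t)=\frac{a_0(t)}{r_n(t)},\qquad b_{n+1}(t)=\frac{b_0(t)}{r_n(t')}, \tag{CorrectOne}$$

$$r_n(t)=\frac{a_n(t)}{b_n(t)},\qquad a_{n+1}(t)=\frac{a_n(t)}{r_n(t)},\qquad b_{n+1}(t)=\frac{b_n(t)}{r_n(t')}. \tag{CorrectBoth}$$

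As in the original statement, running a method presupposes that its divisions are defined. This is automatic when $d$ has no zeros. Appendix A.1 treats the remaining case.

## 3 Convergence Theorems

The idea is easiest to see for $e_a(t)=t$ and $e_b(t)=t/2$. A correction replaces the main reading at time $t$ by the back-up reading, whose relative error is that of the main reading at time $t/2$. Further corrections bring in the errors from times $t/4,t/8,\ldots$, when the sensor was almost new. In general, $t'$ plays the role of $t/2$.

**Theorem 1** (Kolar et al., 2020, Theorems 1 and 2). *Let $s>0$, and let $d:[0,\infty)\to[0,1]$ be continuous with $d(0)=1$. Let $e_a,e_b:[0,\infty)\to[0,\infty)$ be continuous, with $e_a$ invertible, $e_a(0)=e_b(0)=0$, and $e_b(t)<e_a(t)$ for $t>0$. Then CorrectOne and CorrectBoth, started from (1), each satisfy*

$$\lim_{n\to\infty}a_n(t)=\lim_{n\to\infty}b_n(t)=s(t)\qquad\text{for every }t\ge0.$$

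*Proof.* For all $n$ and $t$,

$$\frac{a_{n+1}(t)}{s(t)}=\frac{b_n(t)}{s(t)}=\frac{a_n(t')}{s(t')}. \tag{2}$$

The first equality holds by the definition of $r_n$. The second holds for $n=0$, where both sides equal $d(e_b(t))$. Its case $n+1$ is its case $0$ (CorrectOne) or its case $n$ (CorrectBoth) with both sides divided by $r_n(t')$.

Fix $t$, and put $t_0=t$ and $t_{n+1}=(t_n)'$. Applying (2) $n$ times gives

$$\frac{a_n(t)}{s(t)}=\frac{a_0(t_n)}{s(t_n)}=d(e_a(t_n)). \tag{3}$$

Since $e_a(0)\le e_b(t_n)\le e_a(t_n)$, the intermediate value theorem places $t_{n+1}$ in $[0,t_n]$. Hence $t_n$ has a limit $t_*\ge0$. Letting $n\to\infty$ in $e_a(t_{n+1})=e_b(t_n)$ gives $e_a(t_*)=e_b(t_*)$, so $t_*=0$. By (3), $a_n(t)\to s(t)\,d(0)=s(t)$, and $b_n(t)=a_{n+1}(t)$ has the same limit. $\square$

The degradation function is recovered too, since CorrectOne has $r_n(t)=a_0(t)/b_n(t)\to d(e_a(t))$. Equation (3) also shows that the two methods produce the same corrected signals at every step. The following remarks record two further consequences of the argument.

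**Remark 1** (Invertibility). The inverse of $e_a$ served only to specify $t'$. If $e_a$ is not invertible, choose for each $t$ any $t'\in[0,t]$ with $e_a(t')=e_b(t)$. Such a point exists by the intermediate value theorem. Then $t_{n+1}\le t_n$ by construction, and the rest of the proof is unchanged. The theorem therefore extends to a main sensor that is shuttered for some periods, or whose total exposure is bounded.

**Remark 2** (Rate of convergence). By (3), the relative error of $a_n(t)$ is exactly $1-d(e_a(t_n))$. For $e_a(t)=t$ and $e_b(t)=t/k$ with $k>1$, we have $t_n=t/k^n$. This gives the logarithmic iteration count in Remark 1 of Kolar et al. (2020).

For general exposures, fix $0<\delta<T$ and put

$$g=\min_{[\delta,T]}(e_a-e_b)>0,\qquad M=\max_{[0,T]}e_a.$$

Let $t\le T$. As long as $t_j\ge\delta$, we have $e_a(t_{j+1})=e_b(t_j)\le e_a(t_j)-g$. Exposures are nonnegative, so $t_n<\delta$ once $n>M/g$. Since $\delta$ is arbitrary, the relative error tends to zero uniformly on $[0,T]$.

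## 4 Conclusion

Both correction methods converge for the same reason. Each step replaces the relative error at time $t$ by the relative error at the earlier time $t'$, and these times recede to $0$, where there is no degradation. Seen this way, the proof needs no product formula, no evaluation of the ratios, and no change of variables. Like the original theorem, it concerns the exact noiseless iteration. We make no claim about noisy data or about the curve-fitting step used in practice.

## A Appendix

Nothing below is used in the proof of Theorem 1.

### A.1 Zeros of the Degradation Function

If $d>0$, then by induction all $a_n,b_n,r_n$ are defined and positive. If $d(x)=0$, then $a_0(t)=0$ at $t=e_a^{-1}(x)$. At that time $r_0(t)$ is zero or undefined, so $a_1(t)$ is undefined. The iterates therefore exist at all times exactly when $d$ has no zeros.

Even when $d$ has zeros, the proof gives convergence wherever the conclusion makes sense. Let $D$ be the set of times $t$ at which all $a_n(t)$ and $b_n(t)$ are defined. If $t\in D$, then every $r_n(t')$ is defined and nonzero. Hence every $b_n(t')$ and $a_{n+1}(t')$ is defined, so $t'\in D$. The proof now applies word for word with $t$ restricted to $D$.

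### A.2 Continuity of the Exposure

Propositions 2 and 4 of Kolar et al. (2020) concern the case $e_a(t)=t$. Their statements do not mention continuity of the back-up exposure, but their proofs use it, and it cannot simply be omitted. For example, take $d(x)=1/(1+x)$ and

$$e_b(t)=\begin{cases}t/2,&t\le1,\\ (1+t)/2,&t>1.\end{cases}$$

Starting from $t=2$ gives $t_n=1+2^{-n}$. Equation (3), whose derivation uses no continuity, then yields $a_n(2)\to s(2)/2$.

Their Theorems 1 and 2 assume continuous exposures and are unaffected. With continuity added, both propositions follow from Section 3 by taking $e_a(t)=t$.
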